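# THE ACCURACY OF POLAK–RIBIÈRE METHODS TRUNCATED AT A NEGATIVE CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Han, Liu, Sun, Yin, and Yuan [*SIAM J. Optim.*, 10 (1999), pp. 345–358] proved that the conjugate gradient method with $\beta_k=\max\{\beta_k^{\rm PR},-\varepsilon\}$ can fail for every $\varepsilon>0$. This paper determines the size of the failure as $\varepsilon\to0$. Suppose that the gradient is $L$-Lipschitz on $R^n$ and that the level set has diameter at most $D$. With descent directions and the strong Wolfe line search, the worst value of $\liminf\|g_k\|$ is asymptotic to $LD/(2\log_2(1/\varepsilon))$, already in two variables. The same law holds for the first local minimizer along each search direction, already in three variables. With global line minimization the worst value has the much smaller order $LD\sqrt\varepsilon$, which is attained in four variables.

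**Key words.** conjugate gradient method, truncation, line search, lower bound

**AMS subject classifications.** 65K05, 90C30

## 1. Introduction

We study the accuracy that conjugate gradient methods can guarantee for the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

where $f$ has gradient $g$. Writing $g_k=g(x_k)$, the methods take the form

$$x_{k+1}=x_k+\lambda_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.2}$$

The Polak–Ribière formula [9] is

$$\beta_k^{\rm PR}=g_k^T(g_k-g_{k-1})/\|g_{k-1}\|^2. \tag{1.3}$$

Three rules for the step-length $\lambda_k>0$ will be considered.

**(W)** The descent condition $g_k^Td_k<0$ and the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\rho\lambda_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k \tag{1.4}$$

hold, where $0<\rho<\sigma<1$ are fixed.

**(F)** $\lambda_k$ is the first local minimizer of $f(x_k+\lambda d_k)$, $\lambda>0$.

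**(G)** $\lambda_k$ is a global minimizer of $f(x_k+\lambda d_k)$, $\lambda>0$.

Powell [10] showed that the Polak–Ribière method need not converge. Gilbert and Nocedal [6] obtained $\liminf\|g_k\|=0$ on bounded level sets for $\beta_k=\max\{\beta_k^{\rm PR},0\}$, assuming sufficient descent. Dai et al. [2] proved that (W) is enough. They also gave two examples. In the first, the level set is unbounded and the iterates escape to infinity. The second shows that

$$\beta_k=\max\{\beta_k^{\rm PR},-\varepsilon\} \tag{1.5}$$

can fail on a bounded level set for any $\varepsilon>0$. According to [2], Dai and Yuan [3] proved the latter statement under (F) in three variables. Diao [5] recently realized the escaping orbit under (F) with arbitrary Wolfe constants. Worst-case rates for strongly convex functions are studied in [4].

These results leave open whether a small $\varepsilon$ is nearly as safe as $\varepsilon=0$. Let $L$ be a Lipschitz constant of $g$, and let $D$ bound the diameter of the level set. The natural scale-free measure of failure is

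$$\liminf_{k\to\infty}\|g_k\|/(LD). \tag{1.6}$$

The second example of [2] has a parameter $\phi=O(\varepsilon)$. Its smallest limiting gradient is about $15\phi$, a step of length about $35\phi$ changes the gradient by about $10$, and $D\ge48$. Thus (1.6) is only $O(\varepsilon^2)$ there. We know of no larger published lower bound, and of no upper bound that tends to zero with $\varepsilon$.

Let $\Gamma_W(\varepsilon)$, $\Gamma_F(\varepsilon)$, and $\Gamma_G(\varepsilon)$ be the suprema of (1.6) over all dimensions, functions, and infinite runs of (1.2), (1.5) under the three rules. We prove that, as $\varepsilon\to0$,

$$1/\Gamma_W(\varepsilon)=2\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon)), \tag{1.7}$$

$$1/\Gamma_F(\varepsilon)=(2+o(1))\log_2(1/\varepsilon), \tag{1.8}$$

$$\Gamma_G(\varepsilon)=\Theta(\sqrt\varepsilon). \tag{1.9}$$

Hence, under (W) or (F), accuracy $\gamma$ can be guaranteed only if $\varepsilon$ is exponentially small in $LD/\gamma$.

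Section 2 contains general lemmas, which refine the argument of [6] and [2] by counting reversals of the search direction. The upper bounds are proved in section 3. In section 4 we obtain (1.7) by folding the escaping orbit of [2] into a bounded set. Section 5 gives the examples for (1.8) and (1.9). The idea of iterates that approach a cycle geometrically is Powell's [10]. Mascarenhas [8] combined it with Whitney extension and pointed out its relation to the work of Hadamard and Perron. The last section discusses what remains open.

## 2. Results for general Polak–Ribière-type methods

All runs are assumed to be infinite, with $g_k\ne0$.

**Assumption 2.1.** *The gradient is $L$-Lipschitz on $R^n$, and $\mathcal L=\{x\mid f(x)\le f(x_1)\}$ has diameter at most $D$.*

Since $f(x-2g(x)/L)\le f(x)$, we have

$$\|g(x)\|\le LD/2\qquad\text{for }x\in\mathcal L. \tag{2.1}$$

Put $s_k=x_{k+1}-x_k$. Let $r(k,N)$ be the number of negative terms among $\beta_{k+1},\dots,\beta_{k+N}$, and let $\Pi(k,N)=|\beta_{k+1}\cdots\beta_{k+N}|$.

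**Lemma 2.2.** *Let Assumption 2.1 hold, let (1.2) use (W), (F), or (G), and suppose that $\liminf\|g_k\|>0$. Then $\|d_k\|\to\infty$. Moreover, for fixed $N$ and $k\to\infty$,*

$$\|d_{k+N}\|=(1+o(1))\,\Pi(k,N)\|d_k\|, \tag{2.2}$$

$$\sum_{i=k+1}^{k+N}\|s_{i-1}\|\le(r(k,N)+1)D+o(1). \tag{2.3}$$

*Proof.* Theorem 2.3 of [2] states that, if $f$ is bounded below and has a Lipschitz gradient, any method (1.2) with (W) satisfies either $\liminf\|g_k\|=0$ or $\sum\|g_k\|^4/\|d_k\|^2<\infty$. Under (F) or (G) we have $g_k^Td_k=-\|g_k\|^2$, and the step reduces $f$ at least as much as the step-length $\|g_k\|^2/(L\|d_k\|^2)$ does. The reduction is therefore at least $\|g_k\|^4/(2L\|d_k\|^2)$, and the same series converges. Thus $\|d_k\|\to\infty$.

As $g_k$ is bounded, (1.2) now gives (2.2). It also shows that $\beta_k\neq0$ for large $k$, and that $u_k=d_k/\|d_k\|$ satisfies $u_k={\rm sign}(\beta_k)u_{k-1}+o(1)$. The steps in (2.3) thus form at most $r(k,N)+1$ consecutive groups, within each of which the directions differ by $o(1)$. The length of a group exceeds the distance between its endpoints by $o(1)$, and that distance is at most $D$. □

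**Lemma 2.3.** *In addition to the hypotheses of Lemma 2.2, suppose that $|\beta_k|\le|\beta_k^{\rm PR}|$. Then there are no constants $C$ and $q\in(0,1)$ such that, for each $N$,*

$$\Pi(k,N)\le Cq^{r(k,N)}\quad\text{for all sufficiently large }k. \tag{2.4}$$

*Proof.* By (1.3) and (2.1), $|\beta_i|\le K\|s_{i-1}\|$ for some constant $K$. Suppose that (2.4) holds. Choose an integer $r_0\ge1$ with $Cq^{r_0}\le1/2$, choose $N\ge4Kr_0D$, and let $k$ be large.

If $r(k,N)\ge r_0$, then $\Pi(k,N)\le1/2$. Otherwise (2.3) and the arithmetic–geometric mean inequality give $\Pi(k,N)\le(2Kr_0D/N)^N\le1/2$. By (2.2), $\|d_{k+N}\|\le\|d_k\|$ for all large $k$. This contradicts $\|d_k\|\to\infty$. □

## 3. Upper bounds

The first theorem rests on the following fact. If the gradient norms are at least $\gamma$, then, up to a telescoping factor, doubling $\|d_k\|$ requires a path of length $2\gamma/L$.

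**Theorem 3.1.** *Let Assumption 2.1 hold, and let $0<\varepsilon<1/3$. Consider (1.2) with (W), (F), or (G), where $|\beta_k|\le|\beta_k^{\rm PR}|$, and $\beta_k\ge-\varepsilon$ for all large $k$. Then*

$$\liminf_{k\to\infty}\|g_k\|\le\frac{LD}{2\log_2(1/(3\varepsilon))}. \tag{3.1}$$

*Proof.* Let $0<\gamma<\liminf\|g_k\|$ and $M=LD/\gamma$. For large $i$ put

$$a=\|g_{i-1}\|/\gamma\ge1,\qquad c=\|g_i\|/\gamma\ge1,\qquad w=\|g_i-g_{i-1}\|/\gamma\le L\|s_{i-1}\|/\gamma.$$

We claim that

$$|\beta_i|(a/c)^{3/2}\le w/\sqrt{ac}\le2^{w/2}. \tag{3.2}$$

The first inequality follows from (1.3). For $w\le2$, the second follows from $w\le2^{w/2}$. For $w\ge2$, we have $ac\ge a+c-1\ge w-1$ and $w^2/(w-1)\le2w\le2^w$.

Also $a/c\le1+w$ and $(1+w)^3\le9\cdot2^w$. Hence

$$|\beta_i|(a/c)^{3/2}\le3\varepsilon\,2^{w/2}\qquad\text{if }\beta_i<0. \tag{3.3}$$

Multiply these bounds over $i=k+1,\dots,k+N$. The factors $a/c$ telescope, so (2.1) and (2.3) give, for large $k$,

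$$\Pi(k,N)\le M^{3/2}\,2^{M}\,\bigl(3\varepsilon\,2^{M/2}\bigr)^{r(k,N)}.$$

By Lemma 2.3, $3\varepsilon2^{M/2}\ge1$. Letting $\gamma$ increase to $\liminf\|g_k\|$ proves (3.1). □

**Corollary 3.2.** *Under Assumption 2.1 and any of (W), (F), (G), the method with $\beta_k=\max\{\beta_k^{\rm PR},-\varepsilon_k\}$ satisfies $\liminf\|g_k\|=0$ whenever $0\le\varepsilon_k\to0$.*

*Proof.* Theorem 3.1 applies for every $\varepsilon\in(0,1/3)$. □

Global minimization prevents the gradient from oscillating between reversals, and this gives a much better bound.

**Theorem 3.3.** *Let Assumption 2.1 hold, and consider (1.2), (1.5) with (G). Then*

$$\liminf_{k\to\infty}\|g_k\|\le\sqrt{2\varepsilon}\,\limsup_{k\to\infty}\|g_k\|\le LD\sqrt{\varepsilon/2}. \tag{3.4}$$

*Proof.* Let $0<\gamma<\liminf\|g_k\|$ and $G>\limsup\|g_k\|$. If $\beta_i>0$, the point $x_{i+1}+\lambda_ig_i=x_i+\lambda_i\beta_id_{i-1}$ lies on the previous search ray. Therefore

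$$f(x_{i+1})\le f(x_i)\le f(x_{i+1}+\lambda_ig_i)\le f(x_{i+1})+\lambda_ig_{i+1}^Tg_i+\tfrac12L\lambda_i^2\|g_i\|^2.$$

Since $\lambda_i\le D/\|d_i\|\to0$, it follows that $g_{i+1}^Tg_i\ge-o(1)$.

Put $t_i=|\beta_i|\|g_{i-1}\|^2/\|g_i\|^2$ and $q=2\varepsilon G^2/\gamma^2$. When $\beta_{i+1}>0$ we have $t_{i+1}=1-g_{i+1}^Tg_i/\|g_{i+1}\|^2$. If also $\beta_i>0$, then $t_{i+1}\le1+o(1)$. If $\beta_i<0$ and $i$ is large, then $t_i\le q$, and when $\beta_{i+1}>0$,

$$t_it_{i+1}\le\frac{\varepsilon G^2}{\|g_i\|^2}\Bigl(1+\frac{\|g_i\|}{\|g_{i+1}\|}\Bigr)\le q.$$

Group each negative $\beta_i$ with its successor if the latter is positive. The first factor of a window may be left over, and it is at most $1+G/\gamma$. Thus

$$\Pi(k,N)\le2(G/\gamma)^2(1+G/\gamma)\,q^{r(k,N)}$$

for large $k$. Lemma 2.3 gives $q\ge1$, which with (2.1) proves (3.4). □

## 4. A nonconvergence example for the strong Wolfe line search

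To match the constant in (3.1) we need an extension theorem that loses nothing in $L$.

**Lemma 4.1** (Wells [11]; see [1, Theorem 3.4]). *Let values $f$ and vectors $g$ be prescribed on a subset of $R^n$. Suppose that every two of its points satisfy*

$$\bigl|f(x')-f(x)-\tfrac12(g(x)+g(x'))^T(x'-x)\bigr|\le\frac L4\|x'-x\|^2-\frac{\|g(x')-g(x)\|^2}{4L}. \tag{4.1}$$

*Then these are the values and gradients of a function on $R^n$ with an $L$-Lipschitz gradient.*

**Theorem 4.2.** *For all sufficiently small $\varepsilon>0$ there are a function on $R^2$ and a run of (1.2), (1.5) such that Assumption 2.1 holds with*

$$LD\le2\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon)),$$

*and $\|g_k\|\ge1$ for all $k\ge1$. Every step is a strict local minimizer along its line and satisfies (W) for all $0<\rho<\sigma<1$.*

*Proof.* Let $m$ be the least odd integer with $2^m\ge4/\varepsilon$, and let $K$ be the least even integer with $2^K\ge m^4$. Define

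$$h(0)=h(2m+2)=1,\quad h(1)=h(2m+1)=2,\quad h(2i+2)=(-1)^i\ \ (1\le i\le m-2).$$

On these nodes $h$ is 1-Lipschitz and symmetric about $m+1$.

The iterations after the first $K$ are divided into sweeps $j=0,1,\dots$ of $m$ iterations each. An even sweep visits the nodes $0,4,6,\dots,2m-2,2m+1$, and an odd sweep visits their mirror images. Let $c_k$ be the value of $h$ at the node of iteration $k$, and let $c_k=(-1)^{k+1}$ for $k\le K$. In each sweep the values are $1,-1,1,\dots,-1,2$.

We first construct the directions. Let $J$ be the rotation by $\pi/2$, and let $d_1=-g_1=e_1$ be a unit vector. Given $e_{k-1}$, put $g_k=c_kJe_{k-1}$ and compute $d_k$ from (1.2), (1.5). Write $d_k=P_ke_k$, where $P_k$ is real and the unit vector $e_k$ makes an acute angle $\psi_k$ with $e_{k-1}$. Set $P_1=1$ and $\psi_1=\pi/2$. Then $g_{k+1}^Td_k=0$, $\sin\psi_k=|c_k/P_k|$, and

$$\beta_{k+1}^{\rm PR}=\frac{c_{k+1}(c_{k+1}-c_k\cos\psi_k)}{c_k^2},\qquad\tan\psi_{k+1}=\frac{|c_{k+1}|\sin\psi_k}{|c_k\beta_{k+1}|}.$$

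There are three cases.

- If $c_{k+1}=-c_k$, then $\beta_{k+1}=1+\cos\psi_k$ and $\psi_{k+1}=\psi_k/2$, as in [2, Theorem 4.1].
- If $(c_k,c_{k+1})=(-1,2)$, then $\beta_{k+1}=4+2\cos\psi_k$ and $\psi_{k+1}\le\psi_k/2$.
- If $(c_k,c_{k+1})=(2,1)$ and $\psi_k$ is small, then $\beta_{k+1}=-\varepsilon$ and $\psi_{k+1}\le\psi_k/(2\varepsilon)$.

By induction, the first angle of sweep $j$ is at most $\tau_j=\pi2^{-K-1}4^{-j}$, and the angles from that one onward sum to at most $3\tau_j$. Choose coordinates so that $e_k\to(1,0)$. The first $K$ turns alternate in orientation and decrease from $\pi/4$. Hence every $e_k$ is within $\pi/3$ of $(1,0)$.

Give $x_k$ the abscissa $-40(K+1-k)$ if $k\le K$, and the abscissa $a+2^{-j}/m$ if it belongs to node $a$ in sweep $j$. The sign of $P_k$ changes exactly at the start of each sweep $j\ge1$, so these abscissae determine positive step-lengths. The ordinates converge, and we take their limit to be zero. Prescribe

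$$f(x_k)=\sum_{i\ge k}\lambda_i\|g_i\|^2=\sum_{i\ge k}\|s_i\|\,|c_i|\sin\psi_i.$$

Then (W) holds for all $\rho$ and $\sigma$. The first $K$ steps have length at most $82$, so $0<f(x_k)\le270$. At all points whose distance from every iterate is at least $40$, prescribe $f=280$ and $g=0$.

We verify (4.1) for two points at distance $t$. The case of two exterior points is trivial. In any other pair involving an exterior point or one of $x_1,\dots,x_K$, we have $t\ge40$. Then $280+2t\le(t^2-16)/4$, which gives (4.1) for $L\ge1$.

Now take two iterates in sweeps $j\le j'$. Their function values are $O(\tau_j)$, their ordinates are $O(m\tau_j)$, and their gradients have the form $(0,c_k)+O(\tau_j)$. Since $t\ge2^{-j-1}/m$, the left side of (4.1) is $O(m\tau_j)=O(t^2/m)$. Distinct nodes are at least $1$ apart and the offsets are at most $1/m$, so the gradients differ by at most $(1+O(1/m))t$. Thus (4.1) holds with $L=1+O(1/m)$.

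Increase $L$ by $1/m$, so that (4.1) has slack $t^2/(4m)$. Each $x_k$ is at distance at least some $t_k\in(0,1]$ from all other data points. Prescribe the quadratic $f(x_k)+g_k^T(x-x_k)+\frac12\|x-x_k\|^2$ on a disk of radius $r_k$ about $x_k$. Within the disk (4.1) is immediate. For other pairs, moving within this disk changes its two sides by $O(r_k(1+t))$. The slack absorbs this if $r_k$ is a sufficiently small multiple of $t_k^2/m$.

Lemma 4.1 now provides $f$. Its level set lies within distance $40$ of the iterates, so we may take $D=2m+O(K)$. Hence $LD\le2m+O(\log m)$. □

Theorems 3.1 and 4.2 prove (1.7).

## 5. Nonconvergence examples for exact line searches

Rules (F) and (G) involve the values of $f$ between the iterates. We first reduce their verification to a limiting model.

Write $x=(\xi,y)\in R\times R^{n-1}$. Let $h:R\to R^{n-1}$ be smooth, and let the nodes $a_k$, $k\in\mathbb Z$, be an $N$-periodic real sequence with $h_k=h(a_k)\ne0$. Define

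$$b_k=\max\Bigl\{\frac{h_k^T(h_k-h_{k-1})}{\|h_{k-1}\|^2},\,-\varepsilon\Bigr\},\qquad P_1=1,\qquad P_k=b_kP_{k-1}. \tag{5.1}$$

We call $(h,a)$ a *cycle* if the two arguments of the maximum are never equal, $b_1\cdots b_N>1$, and $P_k(a_{k+1}-a_k)>0$ for all $k$. For a cycle, put

$$\ell_k(\xi)=\sum_{j>k}(\xi-a_j)\frac{h_j}{P_j},\qquad F_k(\xi)=\ell_k(\xi)^Th(\xi). \tag{5.2}$$

These will be the rescaled search line and the rescaled objective along it. The functions $P_k\ell_k$ are $N$-periodic in $k$, and

$$F_{k-1}(\xi)-F_k(\xi)=(\xi-a_k)\,h_k^Th(\xi)/P_k. \tag{5.3}$$

Let $I_k$ be the closed interval with endpoints $a_k$ and $a_{k+1}$.

**Lemma 5.1.** *Let $\hat f\in C^\infty(R^n)$ have an $L$-Lipschitz gradient. Put $p(\xi)=\hat f(\xi,0)$ and $h(\xi)=\nabla_y\hat f(\xi,0)$, and let $(h,a)$ be a cycle. Suppose that some $a_*<a_1=\min a_k$ satisfies*

$$h(a_*)=0,\qquad p(a_*)>0,\qquad p'(a_*)=0>p''(a_*),$$

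*and that $\{\hat f\le2p(a_*)\}$ has diameter at most $D$. Assume one of the following.*

(i) *For all $k$, $P_kF_k'<0$ on $I_k\setminus\{a_{k+1}\}$ and $F_k'(a_{k+1})=0<F_k''(a_{k+1})$. For some $a'\in(a_*,a_1)$ and $a''>\max a_k$, we have $p'<0$ on $(a_*,a')$, $p=0$ on $[a',a'']$, and $F_0'<0$ on $[a',a_1)$.*

(ii) *$p\ge0$, its zeros are exactly the nodes, $p''(a_k)>0$, and $F_k(a_j)>F_k(a_{k+1})$ whenever $a_j\ne a_{k+1}$.*

*Then, for any $L'>L$, there are a $C^\infty$ function and a run of (1.2), (1.5) satisfying Assumption 2.1 with $L'$ and $D$, such that $\liminf\|g_k\|=\min\|h_k\|$. The run obeys (F) in case (i) and (G) in case (ii). If all $b_k>-\varepsilon$, then all $\beta_k^{\rm PR}>-\varepsilon$. In case (i), (W) also holds provided that*

$$F_k(a_k)-F_k(a_{k+1})>\rho\,(a_{k+1}-a_k)\|h_k\|^2/P_k\quad\text{for all }k. \tag{5.4}$$

*Proof.* Represent a point and a direction by a state $(\xi,Y,v,t)$, where $x=(\xi,tY)$ and $d=(1/t,v)$. The objective along the search line is

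$$\Phi(u)=\hat f\bigl(u,\,t(Y+(u-\xi)v)\bigr)=p(u)+t\Psi(u).$$

Here $\Psi$ is smooth in $u$ and in the state, including at $t=0$. It equals $P_kF_k$ at the state

$$z_k=(a_k,\ P_k\ell_k(a_k),\ P_k\ell_k',\ 0).$$

Apply the implicit function theorem to $\Psi'=0$ in case (i), and to $\Phi'=0$ in case (ii). For states near $z_k$ this gives a stationary point $\xi^+$ near $a_{k+1}$, depending smoothly on the state. Let $(g_\xi^+,g_y^+)$ be the gradient there, let $\beta$ be given by (1.5), and put $\mu=\beta-tg_\xi^+$. The next state is

$$\bigl(\xi^+,\ \ \mu(Y+(\xi^+-\xi)v),\ \ \beta v-g_y^+,\ \ t/\mu\bigr).$$

This map is smooth near $z_k$ and, by (5.2), sends $z_k$ to $z_{k+1}$. The composition $T$ of $N$ such maps fixes $z_0$.

We need an orbit of $T$ with $t\neq0$ that converges to $z_0$. Let $J=T'(z_0)$. Let $E^s$ be its spectral subspace for the eigenvalues of modulus less than one, let $E^u$ be the complementary spectral subspace, and let $\pi^s,\pi^u$ be the projections. The coordinate functional $t$ satisfies $t\circ J=(b_1\cdots b_N)^{-1}t$, so it vanishes on $E^u$. Hence $t(w)\ne0$ for some $w\in E^s$.

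Put $Q(e)=T(z_0+e)-z_0-Je$, and consider the classical Lyapunov–Perron equations

$$e_j=\theta J^jw+\sum_{0\le i<j}J^{j-1-i}\pi^sQ(e_i)-\sum_{i\ge j}(J|_{E^u})^{j-1-i}\pi^uQ(e_i),\qquad j\ge0.$$

Use the norm $\sup_j r^{-j}\|e_j\|$, where $r<1$ exceeds the spectral radius of $J|_{E^s}$. Negative powers of $J|_{E^u}$ grow at most polynomially, and $Q$ vanishes to second order. For small $\theta$, the right side is therefore a contraction of a ball of radius $O(|\theta|)$. Its fixed point gives an orbit $z_0+e_j\to z_0$ with $e_0=\theta w+O(\theta^2)$.

Choose the sign of $\theta$ so that $t_0P_0>0$. Then $t_kP_k>0$ for all $k\ge0$, and all step-lengths are positive. The $k$th state is within $O(|\theta|)$ of $z_k$, and their distance tends to zero as $k\to\infty$. In particular, $g_k-(0,h_k)\to0$.

In case (i), $\Phi/(t_kP_k)$ differs from $F_k$ on $[a',a'']$ by $O(|\theta/P_k|)$ in the $C^2$ norm. By periodicity and nondegeneracy, $\xi^+$ is the first local minimizer at every step when $\theta$ is small. Since $\lambda_k=t_k(\xi^+-\xi)$, condition (5.4) gives (1.4) for $k\ge1$.

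In case (ii), the global minimizers on a search line lie in a fixed bounded set, so they approach the nodes as $\theta\to0$. Near $a_j$ the function $\Phi$ is strictly convex, with minimum $t_k(P_kF_k(a_j)+o(1))$. Thus $\xi^+$ is the global minimizer.

It remains to replace the state numbered $0$ by a steepest descent start, which we continue to number $0$. The vector $d_1+g_1$ is parallel to search line $0$, is orthogonal to $g_1$, and points toward increasing $\xi$. Put

$$g_0=-\|g_1\|^2(d_1+g_1)/\|d_1+g_1\|^2.$$

With $d_0=-g_0$, formula (1.5) gives $\beta_1=\|g_1\|^2/\|g_0\|^2>0$ and reproduces $d_1$. Also $g_0\to0$ as $\theta\to0$.

Since $p''(a_*)<0$, line $0$ contains a point $x_0$, tending to $(a_*,0)$, at which the derivative of $\hat f$ in the unit direction of $d_0$ is $-\|g_0\|$. The vector $e=g_0-\nabla\hat f(x_0)$ is orthogonal to the line and tends to zero. Set

$$f(x)=\hat f(x)+\zeta(x)\,e^T(x-x_0),$$

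where $\zeta$ is a fixed cutoff with small support, equal to one near $(a_*,0)$. Then $\nabla f(x_0)=g_0$. The added term vanishes on line $0$ and tends to zero in $C^2$. It is supported to the left of the nodes, where $\hat f$ is close to $p(a_*)$. For small $\theta$ it therefore changes none of the steps, and Assumption 2.1 holds with $L'$ and $D$.

In case (ii), $x_1$ is already the global minimizer on line $0$. In case (i), the conditions on $p'$, $p''(a_*)$, and $F_0'$ give $\Phi'<0$ from $x_0$ up to $x_1$. This step satisfies (1.4), because its reduction tends to $p(a_*)$ while $g_0\to0$. Finally, $\beta_k-b_k=O(|\theta|)$ uniformly for $k\ge2$, which proves the assertion about $\beta_k^{\rm PR}$. □

**Theorem 5.2.** *There are absolute constants $L,D$ with the following property. For all sufficiently small $\varepsilon>0$, there are a $C^\infty$ function on $R^4$ and a run of (1.2), (1.5) with (G) such that Assumption 2.1 holds and $\liminf\|g_k\|=\sqrt{\varepsilon/2}$.*

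*Proof.* Put $c=\sqrt{\varepsilon/2}$, $N=4$, and $(a_1,\dots,a_4)=(-15,14,15,-14)$. Let $h_1,h_3\in R^2\times\{0\}$ have length $c$ and make the angle $\pi/3$. Let $U$ be the reflection that exchanges them. For $\kappa\in[2,3]$, let $h_2$ have third coordinate $1$ and satisfy

$$h_1^Th_2=\kappa c^2,\qquad h_3^Th_2=4c^2.$$

Put $h_4=Uh_2$. As $c\to0$, uniformly in $\kappa$, we have $b_2=b_4=c^{-2}(1+o(1))$. For odd $k$ the first argument in (5.1) is $-3c^2(1+o(1))<-\varepsilon$. Thus the data define a cycle, with $\phi:=-1/P_3\to1/2$ and $P_{k+2}=-P_k/\phi$. By symmetry,

$$F_{k+2}(a_{j+2})=\phi F_k(a_j). \tag{5.5}$$

Write $X_k=F_k(a_1)/c^2$, $Z_k=F_k(a_2)/c^2$, and $\iota=4/P_2>0$. Relations (5.3) and (5.5) give

$$X_0=X_1=X_2+o(1),\quad X_2-X_3=15\phi,\quad X_3-X_4=\phi\iota,\quad X_4=\phi^2X_0,$$

$$Z_0-Z_1=29\kappa,\quad Z_1=Z_2,\quad Z_2-Z_3=4\phi,\quad Z_3-Z_4=-14+o(1),\quad Z_4=\phi^2Z_0.$$

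Hence $X_0=10+o(1)$ and $Z_1=(29\kappa-48)/3+o(1)$. By the intermediate value theorem, we can choose $\kappa$ so that $Z_1=\phi X_0+\iota/2$. The values $F_k(a_j)/c^2$ are then as follows.

| | $a_1$ | $a_2$ | $a_3$ | $a_4$ |
|---|---|---|---|---|
| $k=0$ | $X_0=10+o(1)$ | $68+o(1)$ | $20+o(1)$ | $X_0+\iota/(2\phi)$ |
| $k=1$ | $10+o(1)$ | $Z_1=5+o(1)$ | $Z_1+\iota/2$ | $6+o(1)$ |

In each row the strict minimum is at $a_{k+1}$. By (5.5) this is true for all $k$.

Interpolate the $h_k$ by fixed smooth bumps supported in $[-16,16]$. Fix a smooth $p\ge0$ whose only zeros are nondegenerate minima at the nodes, which has a nondegenerate local maximum at $a_*=-17$, and which equals $\xi^2$ for large $|\xi|$. With a fixed cutoff $\zeta$ equal to one near zero, set

$$\hat f(\xi,y)=p(\xi)+\zeta(y)\,y^Th(\xi)+\|y\|^2.$$

Its Hessian and the set $\{\hat f\le2p(a_*)\}$ are bounded independently of $\varepsilon$. Lemma 5.1(ii) completes the proof. □

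Theorems 3.3 and 5.2 prove (1.9). For (F), one component of the gradient will oscillate as in section 4. A second component will vary slowly and make $f$ decrease along every step. It will be small on most of the path, so that it costs nothing in the leading constant.

**Theorem 5.3.** *Fix $0<\rho<1/2$. As $\varepsilon\to0$, there are $C^\infty$ functions on $R^3$ and runs of (1.2), (1.5) with (F) such that Assumption 2.1 holds with*

$$LD\le(2+o(1))\log_2(1/\varepsilon),$$

*and $\liminf\|g_k\|\ge1$. The steps also satisfy (W) for every $\sigma\in(\rho,1)$. Moreover, $\beta_k^{\rm PR}>-\varepsilon$ for all $k$, so these are runs of the unmodified Polak–Ribière method.*

*Proof. Step 1: constants.* For $b>1$ near $1$, let $\eta_0=(2/b-1)^{1/2}$, and let $c$ be the positive root of $c^2+(b+1)c=2-b$. Equivalently,

$$cB=\frac b{b+1},\qquad\text{where }B=\frac{1+c}{\eta_0^2+c^2}. \tag{5.6}$$

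As $b\to1$, we have $\eta_0\to1$ and $c\to\sqrt2-1$. Fix $b$ so that

$$\rho<1/(b+1),\qquad\eta_0^2>7/8,\qquad\eta_0^2+c^2>1,\qquad B>1.$$

Put $S_k=1+\sum_{j=2}^k(Bb^{j-2})^{-1}$ for $1\le k\le\infty$. Fix a positive $\delta<\min\{1/10,\,1/(b+1)-\rho\}$, and define

$$\nu=\frac{1+\phi}{1-\phi},\qquad\eta(z)=\eta_0\frac{\nu^2-1}{\nu^2-z^2}\quad(|z|<\nu).$$

Here $\phi>0$ is fixed so small that $\phi S_\infty\le\delta$ and $\eta\le\delta$ on $[-1+\delta,1-\delta]$.

Choose smooth nondecreasing maps $\chi,\chi_0$ of $[0,1]$ onto itself, constant near the endpoints, such that

$$\chi(1-t)=1-\chi(t),\qquad\chi'\le1+\delta,\qquad t\chi_0'(t)\le1/2.$$

The last requirement can be met because $\int_0^1dt/t$ diverges. Fix $\Lambda>(1+c)(b+1)\max\chi_0'$, so that $\Lambda>2$. Below, $m$ is odd and tends to infinity. Constants may depend on the preceding choices, but not on $m$.

*Step 2: the cycle.* Take a grid $-A=\alpha_2<\dots<\alpha_{m+1}=A$. Its first and last $\lfloor\sqrt m\rfloor$ intervals have length $\Lambda$, and the others have length $2$. Thus $A=m+O(\sqrt m)$. Put $a_j=\alpha_j$ for $2\le j\le m-1$, and $a_1=-A-T$.

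Let $t\in[0,1]$ denote the affine coordinate of each interval. Define an even smooth function $q$ by

$$q=(-1)^{j+1}(1-2\chi(t))\ \text{ on }[\alpha_j,\alpha_{j+1}],\qquad q=c_1-(1+c_1)\chi_0(t)\ \text{ on }[a_1,a_2],$$

and $q=c_1$ to the left of $a_1$. Set $h(\xi)=(\eta(\xi/A),q(\xi))$ and $q_j=q(a_j)$. The numbers $T$, $c_1$, and $a_m$ are still to be chosen. Independently of them,

$$b_j=\frac2{1+\eta(a_{j-1}/A)^2}+O(1/m)\ge b-O(1/m)\qquad(3\le j\le m-1), \tag{5.7}$$

and $b_j\to b$ for each fixed $j\ge3$. The weights $P_2/P_j$ therefore decay at a uniform geometric rate, which justifies the limits of sums taken below.

Choose $T$ and $c_1$ so that

$$\sum_{j=1}^{m-1}(a_j-a_1)\frac{q_j}{P_j}=0,\qquad\sum_{j=1}^{m-1}\frac{q_j}{P_j}=0. \tag{5.8}$$

After multiplication by $P_2$, the first equation is linear in $T$ and does not involve $c_1$. Its limit is $\sum_{i\ge0}(T+i\Lambda)(-1/b)^i=0$, so $T\to\Lambda/(b+1)$. The second equation reads $c_1b_2=b/(b+1)+o(1)$, where $b_2=(1+c_1)/(\eta_0^2+c_1^2)+o(1)$. Since $c$ is a simple root of (5.6), there is a solution $c_1\to c$. In particular, $b_2\to B$ and $\|h'\|\le1+\delta+O(1/m)$ near $[a_1,-a_1]$.

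Let $a_m\in(\alpha_{m-1},\alpha_m]$ vary so that $q_m$ runs through $[c/2,1]$. Then $b_m$ is bounded below by a positive constant. In (5.7), the value of $\eta$ is at most $\delta$ for at least $(1-\delta)m-o(m)$ indices. Hence, for large $m$,

$$\phi P_m\ge2^{(1-3\delta)m}. \tag{5.9}$$

The quantity $P_mh_1^T(h_1-h_m)/\|h_m\|^2$ is positive at $q_m=c/2$ and tends to $-\infty$ at $q_m=1$. Choose $a_m$ so that it equals $-1/\phi$. Then $q_m\to c$.

Extend the nodes by $a_{k+m}=-a_k$, and take $m$ to be the least odd integer with $(1-3\delta)m>\log_2(1/\varepsilon)$. By (5.9), $b_{m+1}=-1/(\phi P_m)>-\varepsilon$. We have obtained a cycle of period $2m$, with

$$\|h_k\|>1,\qquad b_k>-\varepsilon,\qquad P_{k+m}=-P_k/\phi,\qquad F_{k+m}(\xi)=\phi F_k(-\xi).$$

*Step 3: monotonicity.* We claim that, for large $m$, condition (5.4) holds and

$$F_k>0,\qquad P_kF_k'<0,\qquad F_k'/F_k=O(1/m)\qquad\text{on every }I_k. \tag{5.10}$$

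By symmetry, assume that $1\le k\le m$. Put $H=\sum_{j=1}^mh_j/P_j$ and $M=\sum_{j=1}^ma_jh_j/P_j$. Summing (5.2) over the later sweeps gives

$$\ell_m(\xi)=-\frac{\phi\,\xi H}{1+\phi}-\frac{\phi M}{1-\phi}=\frac\phi{1+\phi}(\nu A-\xi)H-\frac\phi{1-\phi}(M+AH).$$

The first component of $H$ tends to $\eta_0S_\infty$, and that of $M+AH$ is bounded. By (5.8) and (5.9), their second components are exponentially small. Thus, uniformly on $[a_1,-a_1]$ and with $z=\xi/A$,

$$\frac{F_m}A=\frac{C_0}{\nu+z}+o(1),\qquad F_m'=-\frac{C_0}{(\nu+z)^2}+o(1),\qquad C_0=\frac{\phi\,\eta_0^2S_\infty(\nu^2-1)}{1+\phi}. \tag{5.11}$$

Furthermore,

$$F_k-F_m=\sum_{k<j\le m}(\xi-a_j)\,h_j^Th(\xi)/P_j. \tag{5.12}$$

This sum and its derivative are $O(1/P_k)$ on $I_k$, uniformly in $k$ and $m$. The first and third assertions of (5.10) follow. So do the second assertion and (5.4) for all $k\ge k_0$, where $k_0$ is independent of $m$.

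For fixed $k<k_0$, we have $z\to-1$ on $I_k$, so $F_m'\to-\eta_0^2S_\infty/(1+\phi)$. The first components in (5.12) contribute $\eta_0^2(S_\infty-S_k)+o(1)$ to the derivative. Therefore

$$F_k'\le-\eta_0^2(S_k-\delta)+(y_kq)'+o(1),\qquad y_k(\xi)=\sum_{k<j\le m}(\xi-a_j)\frac{q_j}{P_j}. \tag{5.13}$$

For $k=1$, (5.8) gives $y_1=-c(\xi-a_1)+o(1)$ in $C^1(I_1)$. Since $(t\chi_0)'\le3/2$, we get $(y_1q)'\le-c^2+\frac32c(1+c)+o(1)$. By (5.6) and $b<16/15$,

$$F_1'\le-(\eta_0^2+c^2)\frac{2-b}{2b+2}+\delta+o(1)<0.$$

The mean of $(y_1q)'$ on $I_1$ tends to $c$. So the mean of $-F_1'$ is at least

$$\eta_0^2-c-\delta-o(1)=\frac{\eta_0^2+c^2}{b+1}-\delta-o(1)>\rho\|h_1\|^2,$$

which is (5.4).

For fixed $k\ge2$, summing geometric series gives

$$y_k'=-\frac{q_k}{(b+1)P_k}+o(1),\qquad y_k(a_k)=\frac{\Lambda b\,q_k}{(b+1)^2P_k}+o(1).$$

Also $y_k(a_{k+1})=y_{k+1}(a_{k+1})$. Hence $|y_k|\le\Lambda/(4P_k)$ on $I_k$, and $y_kq$ is smaller at $a_{k+1}$ than at $a_k$. Since $|q|\le1$ and $|q'|\le2(1+\delta)/\Lambda$ there, we have $|(y_kq)'|\le(1+\delta)/P_k$. On the other hand,

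$$\eta_0^2(S_k-\delta)\ge\eta_0^2(2-\delta)/P_k-o(1)>1.6/P_k.$$

By (5.13), $F_k'<0$, and the mean of $-F_k'$ exceeds $1/P_k>\rho\|h_k\|^2/P_k$. This proves the claim.

*Step 4: creating the minimizers.* For fixed $m$, the cycle conditions and all the strict inequalities above persist under small changes of the nodes. We may therefore make the $2m$ nodes distinct, while keeping (5.4) and (5.10).

We replace $h$ by $e^\omega h$, where $\omega$ vanishes at every node. This preserves $h_k$, $P_k$, $\ell_k$, and (5.4), and it adds $\omega'$ to each $(\log F_k)'$.

Given $\theta>0$, take a smooth $\Omega$ supported in $(-1,1)$ such that

$$\Omega(0)=0,\quad\Omega'(0)=1,\quad\Omega''(0)>0,\quad\Omega'<1\text{ on }[-1,0),\quad-\theta\le\Omega'\le1+\theta.$$

For $\Omega'$ one can use a narrow peak, balanced on each side by a shallow negative part. Put $\varsigma_k={\rm sign}\,P_k$ and $\mu_k=-\varsigma_k(\log F_k)'(a_{k+1})$, which is positive and $O(1/m)$. For a small width $w>0$, define

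$$\omega(\xi)=\mu_kw\,\Omega(u),\qquad u=\varsigma_k(\xi-a_{k+1})/w,$$

within distance $w$ of $a_{k+1}$, and $\omega=0$ elsewhere.

Near $a_{k+1}$, the new value of $\varsigma_k(\log F_k)'$ is $-\mu_k(1-\Omega'(u))+O(w|u|)$. On $[-1,0]$, the function $1-\Omega'(u)$ is at least a positive multiple of $|u|$. For small $w$, the derivative in the direction of travel is thus negative before $a_{k+1}$, and $a_{k+1}$ is a nondegenerate minimizer.

Up to periodicity, the only other interval with the same direction that can meet this neighborhood is $I_{k+1}$. If $\varsigma_{k+1}=\varsigma_k$, then (5.3) gives $\varsigma_k(\log F_{k+1})'(a_{k+1})<-\mu_k$ before the change, and the change adds at most $(1+\theta)\mu_k$. On intervals with the opposite direction, the change adds at most $\theta\mu_k$. Choosing $\theta$ and then $w$ small keeps all these derivatives negative.

The first sentence of Lemma 5.1(i) now holds. Moreover, $\|h'\|\le1+2\delta$ and $\|h\|\le3/2$ on an interval $[a',a'']$ that contains the nodes in its interior. Since $F_0''(a_1)>0$, we can take $a'$ so close to $a_1$ that $F_0'<0$ on $[a',a_1)$.

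*Step 5: the objective function.* Put $a_*=a'-3$. Extend $h$ smoothly from $[a',a'']$ to $R$, with $\|h'\|\le1+3\delta$, $\|h\|\le2$, and $h(a_*)=0$. Let $\Sigma=[a_*-1,a'']\times\{0\}$.

The function $y^Th(\xi)$ satisfies (4.1) with $L=1+4\delta$ on some neighborhood of $\Sigma$. Otherwise, violating pairs would converge to a pair of points of $\Sigma$. These cannot be distinct, since for such a pair the left side is zero and the right side is positive. They cannot coincide either. In that case the left side is $o(\|x'-x\|^2)$, while the Hessian on $\Sigma$ has norm $\|h'\|\le1+3\delta$.

Prescribe also the value $1$ and the gradient $0$ at all points at distance at least $7$ from $\Sigma$. Since $1+t<(t^2-4)/4$ for $t\ge7$, condition (4.1) still holds if the neighborhood is thin enough. Let $f_0$ be the extension given by Lemma 4.1, and let $\tilde f$ be a mollification of $f_0$.

Take a cutoff $\zeta$ supported inside the neighborhood and equal to one near $\Sigma$. The mollifications converge to $f_0$ in $C^2$ on the support of $\zeta$. For a sufficiently fine mollification, $\tilde f+\zeta(f_0-\tilde f)$ is therefore smooth, has a $(1+5\delta)$-Lipschitz gradient, equals $y^Th(\xi)$ near $\Sigma$, and equals $1$ at distance at least $8$ from $\Sigma$.

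Finally, add $p(\xi)$ times a cutoff in $y$. Here $p\ge0$ is small in $C^2$, is supported in $[a_*-1,a']$, has a nondegenerate maximum at $a_*$, and satisfies $p'<0$ on $(a_*,a')$. Lemma 5.1(i) applies with $L'=1+6\delta$ and $D=2A+O(1)$. Consequently

$$L'D\le\Bigl(\frac{2(1+6\delta)}{1-3\delta}+o(1)\Bigr)\log_2(1/\varepsilon).$$

Since $\delta$ is arbitrarily small, the theorem follows. □

Theorems 3.1 and 5.3 prove (1.8).

## 6. Discussions

The restriction $\beta_k\ge0$ is needed only in the limit, by Corollary 3.2. A fixed negative allowance, however, costs far more than the example of [2] indicates. Under (W) or (F), the worst relative gradient (1.6) decreases only like $1/\log(1/\varepsilon)$. All our examples satisfy $g_{k+1}^Td_k=0$, so they apply equally to the Hestenes–Stiefel formula.

The results also describe how the unmodified Polak–Ribière method fails. Under Assumption 2.1 and (W) or (F), a run with $\liminf\|g_k\|=\gamma>0$ must satisfy

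$$\liminf_{k\to\infty}\beta_k^{\rm PR}\le-\tfrac13\,2^{-LD/(2\gamma)},$$

by Theorem 3.1. Theorem 5.3 shows that the factor $1/2$ in the exponent cannot be reduced under (F), or under (W) with $\rho<1/2$.

Several points are not settled here. We have not found the constant in (1.9), nor the least dimensions in which (1.8) and (1.9) hold. We do not know whether the error term in (1.7) is bounded. Finally, the runs of section 5 start at a point with a small gradient, so they give lower bounds for $\liminf\|g_k\|$ but not for $\inf\|g_k\|$. The run of section 4 gives both.
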